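\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{observation}[defn]{Observation}

\newcommand{\dtv}{\mathrm{d}_\mathrm{TV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\state}{\Omega_\sim}

\begin{document}

\title{On the number of sweeps needed to sample\\ $H$-colourings of the path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systematic scan with heat-bath moves on blocks of constant size is known to
sample $H$-colourings of the $n$-vertex path in $O(\log n)$ sweeps. We ask
whether other local update rules, each still preserving the uniform
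distribution, can avoid the logarithm. Let $H$ be fixed, connected and
nontrivial; if it is bipartite, fix the colour class of the first site. We
construct rules on blocks of constant size for which one sweep in each
direction gives an \emph{exactly} uniform colouring from every initial state.
If all sweeps run in the same direction, then the answer depends on the largest
eigenvalue $\lambda$ of $H$: the best rules on blocks of constant size mix in
$O(1)$ sweeps when $\lambda^2$ is an integer, and in $\Theta(\log n)$ sweeps
when it is not. Heat-bath sweeps in one direction always need $\Omega(\log n)$
repetitions. Finally, if blocks of constant size are selected at random, each
position with probability $O(1/n)$, then every choice of rules needs
$\Omega(n\log n)$ updates.
\end{abstract}

\section{Introduction}

An $H$-colouring of a graph $G$ gives each vertex, or \emph{site}, of $G$ a
vertex, or \emph{colour}, of a fixed graph $H$, so that neighbouring sites
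receive adjacent colours. Proper colourings, independent sets and the
Widom--Rowlinson and Beach models of statistical physics are all of this form.
A standard way to sample such a configuration is to apply many random local
changes, each of which preserves the uniform distribution $\pi$. A
\emph{random update} chain selects the location of each change at random. A
\emph{systematic scan} visits the locations in a prescribed order.

For random updates there is a general limit on how fast this can work. Hayes
and Sinclair~\cite{HS} showed that local reversible dynamics on a graph of
bounded degree need $\Omega(n\log n)$ updates, under a mild nondegeneracy
condition. The corresponding rate for a scan, $O(\log n)$ sweeps, is commonly
called optimal. Blanca and Rafid~\cite{BR} recently established this rate for
heat-bath scans in every order, assuming approximate tensorisation of entropy
together with degree, marginal and connectivity conditions. Matching lower
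bounds are known for particular chains. Dyer, Goldberg and Jerrum~\cite{DGJ}
proved one for the Metropolis scan on proper colourings of the path, and Blanca
and Zhang~\cite{BZ} proved one for the even--odd scan of the ferromagnetic Ising
model. In general the order of the updates can matter a great deal; see He, De
Sa, Mitliagkas and R\'e~\cite{He}.

For $H$-colourings of the path with arbitrary $H$, polynomial bounds for
single-site chains appear in~\cite{DGJ}. Pedersen~\cite{Ped} showed that a
left-to-right sweep of heat-bath moves, on overlapping blocks of constant size,
mixes after $O(\log n)$ repetitions. The notion of systematic scan used
in~\cite[Section~1.2.1]{Ped} is more general than this chain. It allows any
transition matrices that change only their own block and preserve $\pi$. This
suggests the question studied here: \emph{is the logarithm necessary when the
update rules may be chosen freely?}

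An exact sample on the path is of course easily obtained by dynamic
programming. Our question concerns the power of local dynamics, and the
difficulty is that \emph{every} move must preserve $\pi$. If a sweep is started
from $\pi$ and interrupted halfway, then the new colours behind it must be
correlated with the old colours ahead of it, just as they are under $\pi$. A
sweep therefore passes on some information about its input at every position.
One would expect to need $\log n$ sweeps to make $n$ such traces undetectable.

We show that the traces can instead be made to cancel. In
Section~\ref{sec:exact} we construct two sweeps, running in opposite
directions, whose product maps every colouring exactly to $\pi$. Their moves are
small perturbations of heat-bath moves. For the models named above, other than
proper 3-colourings, we also obtain an exact sample from $O(n)$ reversible
updates that each change one site and inspect a bounded neighbourhood of it.

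In Section~\ref{sec:oneway} we keep to the left-to-right order of~\cite{Ped}.
Here the answer is arithmetic: the logarithm can be removed if and only if the
square of the largest eigenvalue of $H$ is an integer. It can thus be removed
for proper colourings, but not for independent sets. The same proof shows that
the bound of~\cite{Ped} is tight for the left-to-right chain considered there.
In Section~\ref{sec:random} we show that no choice of rules, reversible or not,
removes the logarithm for random updates.

Two earlier works are close in spirit. Angel and Holroyd~\cite{AH} study fixed
sequences of lazy transpositions that produce an exactly uniform permutation.
Kari, Salo and Worsch~\cite{KSW} characterise the cellular automata that are
computed by one sweep of a bijective block rule, and their criterion includes a
divisibility condition. Neither considers the mixing time of a spin system.

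\subsection{Preliminaries and statement of results}

Throughout, $H$ is a fixed connected graph, possibly with loops, on a set $C$ of
$q\geq2$ colours. We assume that $H$ is \emph{nontrivial}, meaning that it is
neither a complete graph with all loops nor a complete bipartite graph. (In
those two cases one sweep of single-site heat-bath moves is already exact.) Let
$A$ be the $0$--$1$ adjacency matrix of $H$, and let $\lambda>1$ be its largest
eigenvalue.

The sites of the path are $1,\dots,n$. If $H$ is not bipartite, put $C_i=C$ for
all $i$. If it is bipartite, let $C_1,C_2$ be its colour classes and put
$C_{i+2}=C_i$. As in~\cite{DGJ,Ped}, the state space $\state$ consists of the
$H$-colourings $x$ with $x_i\in C_i$ for all $i$, and $\pi$ is uniform on
$\state$. For a transition matrix $P$ on $\state$ we write
\[
d(P)=\max_{x\in\state}\dtv(P(x,\cdot),\pi),
\]
where $\dtv$ is total variation distance. The \emph{mixing time} is the least
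$t$ with $d(P^t)\leq1/4$. We call $P$ \emph{exact} if $d(P)=0$.

A \emph{block} is an interval of sites, and its \emph{boundary} consists of the
at most two sites next to it. Given the colours of the boundary, the
\emph{fibre} is the set of colourings of the block that are consistent with
them.

\begin{defn}
A \emph{local move} on a block consists of a doubly stochastic matrix on each
fibre. It recolours the block according to the matrix of the current fibre, and
changes no other site.
\end{defn}

Equivalently, a local move changes only its block, inspects only the block and
its boundary, and preserves $\pi$. The \emph{heat-bath} move selects a uniform
element of the fibre. The transpose of a local move is again a local move.

\begin{defn}
A \emph{forward sweep} of \emph{width} $\ell$ is a product of local moves on
blocks of at most $\ell$ sites whose left ends are strictly increasing. In a
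\emph{backward sweep} the left ends are strictly decreasing.
\end{defn}

The moves may depend on $n$ and on their position, both in our constructions and
in our lower bounds. We can now state the first result.

\begin{thm}\label{thm:exact}
For every $0<\eta\leq1$ there is a constant $\ell=\ell(H,\eta)$ with the
following property. For every $n$ there are a backward sweep $P_\leftarrow$ and
a forward sweep $P_\rightarrow$, both of width $\ell$, such that
$P_\leftarrow P_\rightarrow$ is exact. Each site lies in at most two blocks of
each sweep. Every transition probability of every move is between $1-\eta$ and
$1+\eta$ times that of the heat-bath move on the same block.
\end{thm}

The product $P_\leftarrow P_\rightarrow$ is a systematic scan in the sense
of~\cite{Ped}, and its mixing time is one. Under a connectivity assumption it
can be carried out one site at a time.

\begin{thm}\label{thm:single}
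Suppose that, for all large $k$, any two $k$-edge walks in $H$ with the same
ends are joined by a sequence of walks in which one internal colour changes at a
time. Then for all large $n$ there is a sequence of symmetric transition
matrices on $\state$ whose product is exact. Each changes one prescribed site
and inspects only sites within distance $O(1)$ of it, and each site is updated
$O(1)$ times.
\end{thm}

\begin{rem*}
The assumption holds when some colour is adjacent to all colours, as for
independent sets and the Widom--Rowlinson model. It holds for proper colourings
with $q\geq4$: correct the sites from left to right, first recolouring the next
site if it is in the way. It also holds for paths with all loops, such as the
Beach model: of the sites where one walk exceeds the other, lower one where it
is highest.
\end{rem*}

The change of direction in Theorem~\ref{thm:exact} is essential, since no
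product of fewer than $n/(2\ell)$ forward sweeps of width $\ell$ is exact
(Observation~\ref{obs:notexact}). The next two theorems settle approximate
sampling by forward sweeps.

\begin{thm}\label{thm:integer}
Suppose that $\lambda^2$ is an integer. For every $0<\eta<1$ there is a constant
$\ell=\ell(H,\eta)$ such that, for every $n$, some forward sweep $P$ of width
$\ell$ satisfies $d(P^t)\leq\eta^t$ for all $t\geq1$.
\end{thm}

\begin{thm}\label{thm:lower}
There is a constant $c=c(H)>0$ with the following property. Let $P$ be a product
of $t$ forward sweeps of width $\ell$, not necessarily equal, where
$t\ell\leq c\log n$. Suppose that either
\begin{enumerate}[(a)]
\item $\lambda^2$ is not an integer, or
\item every move, from every state, leaves the state unchanged with probability
at least $q^{-\ell}$.
\end{enumerate}
Then $d(P)=1-o(1)$ as $n\to\infty$, uniformly over all such $P$.
\end{thm}

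\begin{rem*}
Heat-bath moves satisfy (b). The left-to-right chain of~\cite{Ped}, which is a
forward sweep of constant width, therefore has mixing time $\Theta(\log n)$.
When $\lambda^2\notin\Z$ it is optimal, up to a constant factor, among all
forward sweeps of constant width. This is the case for independent sets, where
$\lambda=(1+\sqrt5)/2$, and for the Beach model, where $\lambda=(3+\sqrt5)/2$.
Theorem~\ref{thm:integer} applies to proper colourings, where $\lambda=q-1$. The
Widom--Rowlinson model with $k\geq2$ types of particle has $\lambda=1+\sqrt k$,
so a bounded number of forward sweeps suffices precisely when $k$ is a perfect
square.
\end{rem*}

Our last result concerns random updates. On the path it extends the lower bound
of~\cite{HS} to rules that need not be reversible.

\begin{thm}\label{thm:random}
Fix $\ell$. Consider a Markov chain on $\state$ which at each step applies a
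local move on at most $\ell$ sites, drawn independently from a fixed
distribution. Suppose that each site is the left end of the selected block with
probability at most $\ell/n$. Then the mixing time is $\Omega(n\log n)$, where
the constant depends only on $H$ and $\ell$.
\end{thm}

\subsection{Review of proof techniques}

\subsubsection{Transfer matrices}

We use standard consequences of the Perron--Frobenius theorem; see, for example,
Lind and Marcus~\cite{LM}. Let $\psi$ be a positive eigenvector of $A$ for
$\lambda$. The number $Z=\sum_{u\in C_i}\psi(u)^2$ does not depend on $i$, and
there is a constant $\theta<1$ such that
\begin{equation}\label{eq:PF}
A^k(u,v)=\frac{\lambda^k\psi(u)\psi(v)}{Z}\bigl(1+O(\theta^k)\bigr)
\qquad(u\in C_i,\ v\in C_{i+k}).
\end{equation}
The \emph{Parry chain} on $C$ has transition probabilities
$p(u,v)=A(u,v)\psi(v)/(\lambda\psi(u))$. Walks with the same length and the same
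ends are equally likely under this chain.

Since $H$ is nontrivial, $A$ has an eigenvalue $\mu$ with $0<|\mu|<\lambda$.
Indeed, otherwise \eqref{eq:PF} would hold for $k=1$ without an error term, and
every colour in $C_1$ would be adjacent to every colour in $C_2$. Given a real
eigenvector $\psi'$ for such a $\mu$, we put
\begin{equation}\label{eq:phi}
\varphi(u)=\psi'(u)/\psi(u),\qquad \Phi(u,v)=\varphi(u)\varphi(v).
\end{equation}
Then $p\varphi=(\mu/\lambda)\varphi$. The restriction of $\psi'$ to $C_i$ is
nonzero because $\mu\neq0$. It is orthogonal to the restriction of $\psi$
because $\mu^2\neq\lambda^2$.

\subsubsection{Comparing input and output}

Let $X$ be any random element of $\state$, let $Y$ be obtained from $X$ by
applying $P$, and let $Y'\sim\pi$ be independent of $X$. Our lower bounds start
from the inequality
\begin{equation}\label{eq:joint}
d(P)\geq\dtv\bigl((X,Y),(X,Y')\bigr).
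\end{equation}
To analyse $(X,Y)$ we reorder the moves, using the fact that local moves on
disjoint, non-adjacent blocks commute.

The \emph{affinity} of two distributions $\alpha,\beta$ is
$\sum_x\sqrt{\alpha(x)\beta(x)}$. It lies between $1-\dtv(\alpha,\beta)$ and
$(1-\dtv(\alpha,\beta)^2)^{1/2}$. Suppose that $\alpha$ and $\beta$ are laws of
a sequence $(U_0,\dots,U_r)$. Suppose also that, for each $k\geq1$ and each
history possible under both laws, the two conditional laws of $U_k$ are at
distance at least $\gamma$. Summing out $U_r,\dots,U_1$ in turn bounds the
affinity by $(1-\gamma^2)^{r/2}$, and so
\begin{equation}\label{eq:affinity}
\dtv(\alpha,\beta)\geq1-e^{-r\gamma^2/2}.
\end{equation}

\section{$H$-colourings of the path in two sweeps}\label{sec:exact}

We prove Theorem~\ref{thm:exact} by constructing two forward sweeps, a red sweep
$R$ and a blue sweep $B$. When both are applied to the same uniform colouring,
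their outputs will be independent. This says precisely that $R^{\mathsf T}B$ is
exact, and $R^{\mathsf T}$ is a backward sweep.

A heat-bath sweep depends on its input through the colour at the right boundary
of each block. We replace that colour by a signed unbiased estimate of it. The
two sweeps will compute their estimates from disjoint sets of local patterns.

Put $\delta=\eta/8$. By \eqref{eq:PF}, every large even $m$ satisfies
\begin{equation}\label{eq:ratio}
A^m(u,v)\geq2,\qquad
A^m(u,v)A^m(u',v')\leq(1+\delta)A^m(u,v')A^m(u',v)
\end{equation}
for all $u,u',v,v'\in C_1$. Fix such an $m$ and let $\ell=2m$. If $n\leq2m$ then
one heat-bath move is exact, so assume that $n>2m$. Put $i_j=1+jm$, and let
$r\geq1$ be the largest integer with $i_{r+1}\leq n$. The blocks are
\begin{gather*}
\Theta_1=\{1,\dots,i_2-1\},\qquad \Theta_{r+1}=\{i_r+1,\dots,n\},\\
\Theta_j=\{i_{j-1}+1,\dots,i_{j+1}-1\}\quad(2\leq j\leq r).
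\end{gather*}
Both sweeps use the heat-bath move on $\Theta_{r+1}$.

For each $v,b\in C_1$, divide the $m$-edge walks from $v$ to $b$ into a red
class and a blue class, each containing at least a third of them. For such a
walk $w$, let $\chi^R(w)$ be zero if $w$ is blue, and the reciprocal of the
proportion of red walks from $v$ to $b$ if $w$ is red. Define $\chi^B$
symmetrically. Both functions take values in $[0,3]$, and both have average one
over the walks with any given ends. Moreover $\chi^R\chi^B=0$.

We now define the red move on $\Theta_j$ for $j\leq r$. The blue move is defined
in the same way with $\chi^B$ in place of $\chi^R$. Let $a$ and $b$ be the
colours on the left and right boundary, where $a$ is a dummy symbol if $j=1$.
An element of the fibre $F_{a,b}$ has a \emph{left half} $\tau$, which colours
the sites of $\Theta_j$ up to and including $i_j$. Its \emph{right half} is the
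walk $w$ on the sites $i_j,\dots,i_{j+1}$. The two halves share the
\emph{middle colour} $c(\tau)$ at site $i_j$. In a uniform element of $F_{a,b}$
the left half has law
\[
h_{a,b}(\tau)=A^m(c(\tau),b)/|F_{a,b}|,
\]
whose support does not depend on $b$.

Let $\pi_j(v,\cdot)$ be the law, under $\pi$, of the colour at $i_{j+1}$ given
the colour $v$ at $i_j$. It is proportional to $A^m(v,\cdot)$ multiplied by a
positive function that does not depend on $v$. Fix $v_0\in C_1$ and put
$\nu_j=\pi_j(v_0,\cdot)$. By \eqref{eq:ratio}, each of the ratios
$h_{a,d}/h_{a,b}$ and $\pi_j(v,\cdot)/\nu_j$ varies by a factor of at most
$1+\delta$ over its domain. A ratio of probability vectors has minimum at most
one and maximum at least one. Hence
\begin{equation}\label{eq:close}
|h_{a,d}(\tau)-h_{a,b}(\tau)|\leq\delta h_{a,b}(\tau),\qquad
\|\pi_j(v,\cdot)-\nu_j\|_1\leq\delta.
\end{equation}

We work with row vectors indexed by $C_1$, and write $e_b$ for the unit vector
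at $b$. For a right half $w$ running from $v$ to $b$, define
\begin{equation}\label{eq:signal}
g^R_j(w)=\chi^R(w)\bigl(e_b-\pi_j(v,\cdot)\bigr).
\end{equation}
The vector $\nu_j+g_j^R(w)$ has entries summing to one, and its $1$-norm is at
most $7$. Let $G_a$ be the square matrix whose row $b$ is the average of this
vector over $F_{a,b}$. Given the middle colour $v$, the right half is uniform,
so $\chi^R$ averages to one. Row $b$ is therefore $e_b$ plus an average of
vectors $\nu_j-\pi_j(v,\cdot)$. By \eqref{eq:close}, each row of $G_a-I$ has sum
zero and $1$-norm at most $\delta$. Thus $G_a$ is invertible, and the vector
\[
\hat e(a,w)=\bigl(\nu_j+g^R_j(w)\bigr)G_a^{-1}
\]
has entries summing to one and $1$-norm at most $7/(1-\delta)\leq8$. By the
definition of $G_a$, its average over $F_{a,b}$ is $e_b$.

The red move reads the current right half $w$ and draws a new left half $\tau$
with probability
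\begin{equation}\label{eq:Q}
Q^R_j(\tau\mid a,w)=\sum_{d\in C_1}\hat e_d(a,w)\,h_{a,d}(\tau).
\end{equation}
It then draws the new right half uniformly from the $m$-edge walks from
$c(\tau)$ to $b$.

\begin{lem}\label{lem:local}
The red and blue moves are local moves. Their transition probabilities on
$F_{a,b}$ lie between $(1-\eta)/|F_{a,b}|$ and $(1+\eta)/|F_{a,b}|$.
\end{lem}

\begin{proof}
The entries of $\hat e$ sum to one, so the numbers \eqref{eq:Q} sum to one over
$\tau$. For the same reason, \eqref{eq:close} gives
\[
|Q^R_j(\tau\mid a,w)-h_{a,b}(\tau)|
=\Bigl|\sum_d\hat e_d(a,w)\bigl(h_{a,d}(\tau)-h_{a,b}(\tau)\bigr)\Bigr|
\leq8\delta h_{a,b}(\tau)=\eta h_{a,b}(\tau).
\]
This proves nonnegativity and the stated bounds. If the old colouring is uniform
on $F_{a,b}$, then $\hat e$ has mean $e_b$, so the new left half has law
$h_{a,b}$. The new colouring is then uniform as well. The proof for the blue
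move is identical.
\end{proof}

Let $R$ and $B$ be the forward sweeps that apply the red and blue moves,
respectively, to $\Theta_1,\dots,\Theta_r$ and then the heat-bath move to
$\Theta_{r+1}$.

\begin{lem}\label{lem:independent}
If $z\sim\pi$, then $\E[R(z,x)B(z,y)]=\pi(x)\pi(y)$ for all $x,y\in\state$.
\end{lem}

\begin{proof}
Write $w_j=(z_{i_j},\dots,z_{i_{j+1}})$. The moves before the $j$th change only
sites to the left of $i_j$, so the $j$th move reads the right half $w_j$. The
later moves change only sites to the right of $i_j$. Thus the output $x$
determines both the left boundary colour $a_j$ seen by the $j$th move and the
left half $\tau_j$ that it draws. It follows that
\[
R(z,x)=\kappa(x)\prod_{j=1}^rQ^R_j(\tau_j\mid a_j,w_j),
\]
where the factor $\kappa(x)$ comes from the last block.

Fix $x$ and $y$. By \eqref{eq:Q}, the $j$th factor of $R(z,x)$ has the form
$\alpha_j+L_j(g^R_j(w_j))$, where the number $\alpha_j$ and the linear
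functional $L_j$ do not depend on $z$. Likewise, the $j$th factor of $B(z,y)$ is
$\alpha'_j+L'_j(g^B_j(w_j))$.

Condition on $z_1,\dots,z_{i_j}$. The last colour of $w_j$ then has law
$\pi_j(z_{i_j},\cdot)$, and $w_j$ is uniform given its ends. By
\eqref{eq:signal}, both $g^R_j(w_j)$ and $g^B_j(w_j)$ have conditional mean
zero. At least one of them vanishes at every $z$, because $\chi^R\chi^B=0$. The
two factors and their product therefore have conditional means $\alpha_j$,
$\alpha'_j$ and $\alpha_j\alpha'_j$. Taking conditional expectations for
$j=r,r-1,\dots,1$ in turn, we obtain
\[
\E[R(z,x)B(z,y)]=\kappa(x)\kappa(y)\prod_{j=1}^r\alpha_j\alpha'_j
=\E[R(z,x)]\,\E[B(z,y)].
\]
Both sweeps preserve $\pi$ by Lemma~\ref{lem:local}, so the right-hand side is
$\pi(x)\pi(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $P_\leftarrow=R^{\mathsf T}$ and $P_\rightarrow=B$. The former applies the
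transposed moves of $R$ in reverse order. By Lemma~\ref{lem:independent},
\[
(R^{\mathsf T}B)(x,y)=\sum_zR(z,x)B(z,y)=|\state|\,\pi(x)\pi(y)=\pi(y).
\]
The remaining assertions follow from Lemma~\ref{lem:local} and the choice of
blocks.
\end{proof}

\begin{rem*}
All the transition probabilities are rational. Apart from the two end blocks,
the moves depend on $j$ and $n$ only through $\pi_j$. For regular $H$ they
therefore depend on neither.
\end{rem*}

To prove Theorem~\ref{thm:single} we factorise these moves. A \emph{lazy swap}
on a finite set $F$ exchanges two specified elements with a specified
probability, and otherwise does nothing. Call a matrix on $F$ \emph{factorable}
if it is a product of lazy swaps. Permutation matrices are factorable. In all
the factorisations below, the number of swaps is bounded in terms of $|F|$.

\begin{lem}\label{lem:factor}
\begin{enumerate}[(i)]
\item For $Y\subseteq F$, let $J_Y$ replace an element of $Y$ by a uniform
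element of $Y$ and fix all other elements. Then $J_Y$ is factorable.
\item Let $(U_\alpha)$ and $(V_\beta)$ be partitions of $F$ with at most $k$
pairs $(\alpha,\beta)$. Let $K$ be doubly stochastic and constant on each
$U_\alpha\times V_\beta$. If its sum $\Gamma(\alpha,\beta)$ over each
$U_\alpha\times V_\beta$ is at least $2k$, then $K$ is factorable.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), use induction on $|Y|$ and write $Y=Y'\cup\{y\}$. Let $S$ swap $y$ with
a fixed element of $Y'$ with probability $1-1/|Y|$. Then $J_Y=J_{Y'}SJ_{Y'}$.

For (ii), it is enough to find a factorable $K'$ with the same sums $\Gamma$,
since then $K=(\prod_\alpha J_{U_\alpha})K'(\prod_\beta J_{V_\beta})$. Number
the parts from zero. For $\alpha,\beta\geq1$, let $f_{\alpha\beta}$ be the
fractional part of $\Gamma(\alpha,\beta)$. Let $E_{\alpha\beta}$ have entries
$1$ at $(\alpha,\beta)$ and $(0,0)$, entries $-1$ at $(\alpha,0)$ and
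$(0,\beta)$, and zeros elsewhere. The matrix
$\Gamma'=\Gamma-\sum f_{\alpha\beta}E_{\alpha\beta}$ has row sums $|U_\alpha|$
and column sums $|V_\beta|$. Its entries are therefore all integers, and they
are at least $k$.

Choose a permutation of $F$ that sends exactly $\Gamma'(\alpha,\beta)$ elements
of $U_\alpha$ into $V_\beta$. For each $\alpha,\beta\geq1$, pick an element of
$U_\alpha$ that is sent into $V_0$ and an element of $U_0$ that is sent into
$V_\beta$, keeping all the picked elements distinct. Swapping this pair with
probability $f_{\alpha\beta}$, before applying the permutation, adds
$f_{\alpha\beta}E_{\alpha\beta}$ to the sums. These swaps followed by the
permutation give $K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Use the construction above with $\eta=1/2$, with $m$ large and with $n>2m$. On a
fibre $F$, the transition probability of a red or blue move depends on the old
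colouring only through its middle colour and the class of its right half. It
depends on the new colouring only through its middle colour. This gives
partitions as in Lemma~\ref{lem:factor}, with $k=2q^2$. By
Lemma~\ref{lem:local},
\[
\Gamma(\alpha,\beta)\geq\frac{|U_\alpha||V_\beta|}{2|F|}.
\]
As $m\to\infty$, \eqref{eq:PF} shows that $|U_\alpha|\to\infty$ while
$|V_\beta|/|F|$ stays bounded away from zero. For a large constant $m$, every
move of either sweep is therefore factorable on every fibre, and so is its
transpose.

Every fibre is connected under single-site changes. For the internal blocks this
is the assumption of the theorem. For an end block, the assumption connects
colourings that agree at the free end. If two possible colours of the free end
have a common neighbour, then by \eqref{eq:PF} some element of the fibre uses
that neighbour next to the free end, so one change passes between them. Since
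$H$ is connected, such changes link all possible colours of the free end.

Call a lazy swap \emph{elementary} if its two colourings differ at one site.
Transpositions along the edges of a connected graph generate all permutations,
and any lazy swap is conjugate by a permutation to an elementary one. Each move
is thus a product of a bounded number of elementary swaps, taking its fibres one
after another. An elementary swap defines a symmetric matrix on $\state$. It
changes one site and inspects only the block and its boundary.
\end{proof}

\section{$H$-colourings of the path using sweeps in one direction}
\label{sec:oneway}

We begin with Theorem~\ref{thm:integer}. The idea is to single out a set of
short walks across which the two sides of the path are independent, and to carry
such a walk from one end of the path to the other. The set plays the role of the
regeneration event in the splitting technique for Markov chains~\cite{Num}. Here
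the event has to be determined by the colours themselves, and this is where
integrality is needed.

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
The restriction of $A^2$ to $C_1$ is an integer matrix with the simple integer
eigenvalue $\lambda^2$. We may therefore scale $\psi$ to take positive integer
values on $C_1$. By \eqref{eq:PF}, for a large even $m$ there is a positive
integer $k$ such that
\[
(1-\eta)A^m(u,v)\leq k\psi(u)\psi(v)\leq A^m(u,v)\qquad(u,v\in C_1).
\]
Designate exactly $k\psi(u)\psi(v)$ of the $m$-edge walks from $u$ to $v$ as
\emph{cuts}. Put $\ell=m+1$. We may assume that $n>m$, since otherwise one
heat-bath move suffices. Let $r\geq0$ be the largest integer with
$2r+m+1\leq n$.

The sweep starts with a heat-bath move on $\{1,\dots,m\}$ and ends with one on
$\{2r+2,\dots,n\}$. In between it updates $\{2j,\dots,2j+m\}$ for $j=1,\dots,r$,
as follows. A fibre consists of the $(m+2)$-edge walks between two colours
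$a,b\in C_1$. The number of these that begin with a cut is
\[
\sum_{v\in C_1}k\psi(a)\psi(v)A^2(v,b)=k\lambda^2\psi(a)\psi(b),
\]
and the same number end with a cut. If the current walk begins with a cut,
replace it by a uniform walk that ends with a cut. Otherwise replace it by a
uniform walk that does not end with a cut. This rule is doubly stochastic
because the two counts agree.

From any initial state, the first move places a cut on the sites $1,\dots,m+1$
with probability at least $1-\eta$. Condition on this event. The colour of site
$1$ then has law proportional to $\psi$, and each intermediate move finds a cut
and advances it by two sites. In doing so it produces any given first two edges
$a,c,a'$ with probability
\[
\frac{k\psi(a')\psi(b)}{k\lambda^2\psi(a)\psi(b)}
=\frac{\psi(a')}{\lambda^2\psi(a)},
\]
which does not depend on $b$. These colours are not changed again, and the last
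move depends only on the colour of site $2r+1$. The conditional law $\nu$ of the
output is thus independent of the initial state. Hence
$P(x,\cdot)\geq(1-\eta)\nu$ for every $x$, which gives $d(P^t)\leq\eta^t$.
\end{proof}

We turn to the lower bound. The first step combines several forward sweeps into
one wider sweep. Let $P$ be a product of $t$ forward sweeps of width $\ell$, and
put $W=2t\ell$.

\begin{lem}\label{lem:regroup}
We can write $P=P_0P_1\cdots P_{n-1}$, where $P_j$ is a local move on
$\{j+1,\dots,j+W\}\cap\{1,\dots,n\}$. For $j\geq1$, the move $P_j$ is a product
of at most $t$ of the original moves.
\end{lem}

\begin{proof}
If a move of the $k$th sweep has left end $i$, give it the label
$j=i-1-(t-k)(\ell+1)$. Its block lies in $\{j+1,\dots,j+W\}$. Labels increase
strictly within a sweep. So if a move precedes another but has a larger label,
then it belongs to an earlier sweep, and its left end is more than $\ell+1$
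further to the right. Two such moves commute. We may therefore sort the moves by
label, keeping the original order in case of ties. Let $P_j$ be the product of
the moves with label $j$ for $j\geq1$, and let $P_0$ be the product of the rest.
\end{proof}

Let $X$ be the input and $Y$ the output. For $1\leq j\leq n-W$, let $S_j$ be the
colouring of the sites $j,\dots,j+W$ just before $P_j$ is applied. It belongs to
the set $\mathcal S_j$ of $W$-edge walks that start in $C_j$. At that moment
site $j$ has its final colour and site $j+W$ has not yet been updated. The pair
of ends of $S_j$ is therefore
\[
O_j=(Y_j,X_{j+W}).
\]

\begin{observation}\label{obs:notexact}
If $2t\ell<n$ then $P$ is not exact.
\end{observation}

\begin{proof}
Take $X\sim\pi$. Since $P_0$ preserves $\pi$, the pair $O_1$ has the same law as
$(X_1,X_{1+W})$. As a matrix on $C_1\times C_1$, this law is $A^W$ with its
columns multiplied by positive numbers. It has rank at least two, because the
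restriction of $A^W$ has the eigenvalues $\lambda^W$ and $\mu^W$. Hence $Y_1$
and $X_{1+W}$ are dependent.
\end{proof}

From now on, $X$ is drawn from the Parry chain started at a fixed colour in
$C_1$. Then $(S_j)$ is a Markov chain, in general inhomogeneous. One step
appends a colour according to $p$, applies $P_j$ to the interior of the
resulting $(W+1)$-edge walk, and deletes the first colour.

Let $\omega_j$ be the law on $\mathcal S_j$ that gives each walk from $u$ to $v$
the probability $\psi(u)\psi(v)/(\lambda^WZ)$. If $S_j\sim\omega_j$, then each
extended walk from $u$ to $v$ has probability
\begin{equation}\label{eq:extended}
\psi(u)\psi(v)/(\lambda^{W+1}Z).
\end{equation}
This holds both before and after the doubly stochastic move $P_j$. It follows
that $S_{j+1}\sim\omega_{j+1}$. We write $\Pr_\omega$ and $\E_\omega$ for the
chain run with these marginals.

We next choose the eigenvector $\psi'$ in \eqref{eq:phi}. In case (a) of
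Theorem~\ref{thm:lower}, scale $\psi$ so that its entries lie in $\Z[\lambda]$.
The algebraic integer $\lambda^2$ is irrational, so some embedding $\sigma$ of
$\mathbb Q(\lambda)$ moves it. Put $\mu=\sigma(\lambda)$ and
$\psi'=\sigma(\psi)$. Then $A\psi'=\mu\psi'$, so $\mu$ and $\psi'$ are real and
$0<|\mu|<\lambda$. In case (b), take any eigenvalue with $0<|\mu|<\lambda$ and
any real eigenvector for it.

Let $M=Dq^W$, where $D\geq256$ is a sufficiently large constant depending only
on $H$. Since $\lambda\leq q$, we may assume that $|\mathcal S_j|$,
$\lambda^WZ$ and $\max|\Phi|$ are at most $M$. We may also assume that all
values of $\omega_j$ and of \eqref{eq:extended} are at least $1/M$. Put
\[
\varepsilon=M^{-q-2},\qquad L=M^{2q+4},\qquad K=M^{q+6}.
\]

The next lemma shows that there is no analogue of the set of cuts. On any set of
walks that the sweep carries along, the two ends remain correlated. The proof
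uses integer matrices that intertwine adjacency matrices, a familiar tool in
symbolic dynamics~\cite{LM}.

\begin{lem}\label{lem:invariant}
Assume (a) or (b). Let $\Sigma_j\subseteq\mathcal S_j$ for
$i\leq j\leq i+L\leq n-W$, with $\Sigma_i$ nonempty, and let $I_j$ be the
indicator of the event $S_j\in\Sigma_j$. Suppose that
$\Pr_\omega(I_j\neq I_i)\leq\varepsilon$ for all these $j$. Then
$\E_\omega[I_j\Phi(O_j)]$ does not depend on $j$, and its absolute value is at
least $M^{-q}$.
\end{lem}

\begin{proof}
Let $N_j(u,v)$ be the number of walks in $\Sigma_j$ from $u$ to $v$. Then
\begin{equation}\label{eq:value}
\E_\omega[I_j\Phi(O_j)]=\frac{\psi'^{\mathsf T}N_j\psi'}{\lambda^WZ}.
\end{equation}
Consider the step from $j$ to $j+1$. The probability that the extended walk has
ends $u,v$ and that $I_j=1$ is $(N_jA)(u,v)$ times \eqref{eq:extended}. With
$I_{j+1}$ in place of $I_j$, it is $(AN_{j+1})(u,v)$ times \eqref{eq:extended}.
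These probabilities differ by at most $2\varepsilon<1/M$. The two integers are
therefore equal, that is,
\[
N_jA=AN_{j+1}.
\]
Multiply by $\psi'^{\mathsf T}$ on the left and $\psi'$ on the right, and cancel
$\mu$. This shows that \eqref{eq:value} does not depend on $j$.

In case (a), the number $\xi=\psi^{\mathsf T}N_i\psi$ is a positive element of
$\Z[\lambda]$. The product of its images under the at most $q$ embeddings of
$\mathbb Q(\lambda)$ is thus a nonzero integer. Each image has absolute value
$O(q^W)$, which is at most $M$ for large $D$. Hence
$|\psi'^{\mathsf T}N_i\psi'|=|\sigma(\xi)|\geq M^{1-q}$, and the bound follows.

In case (b), each $P_j$ with $j\geq1$ leaves the state unchanged with
probability at least $q^{-t\ell}\geq1/M$. Take any walk $(c_0,\dots,c_{W+1})$
with $c_0\in C_j$. With probability at least $M^{-2}>2\varepsilon$ we have both
$S_j=(c_0,\dots,c_W)$ and $S_{j+1}=(c_1,\dots,c_{W+1})$. So the first of these
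lies in $\Sigma_j$ if and only if the second lies in $\Sigma_{j+1}$. Since $L-W$
is large, \eqref{eq:PF} shows that any element of $\mathcal S_i$ and any element
of $\mathcal S_{i+L}$ are the first and last $W$ edges of a single
$(L+W)$-edge walk. It follows that $\Sigma_{i+L}=\mathcal S_{i+L}$. At $j=i+L$
the value of \eqref{eq:value} is then
\[
\Bigl(\frac{\mu}{\lambda}\Bigr)^W\frac1Z\sum_{u\in C_{i+L}}\psi'(u)^2.
\]
The nonzero algebraic integer $\mu$ has at most $q-1$ other conjugates, each of
absolute value at most $q$. Thus $|\mu|/\lambda\geq q^{-q}$, and the displayed
value is at least $M^{-q}$ for large $D$.
\end{proof}

We now find such sets among the level sets of the density of $S_j$, whatever the
initial distribution. This is in the spirit of Blackwell's decomposition of
finite inhomogeneous chains~\cite{Bla}.

\begin{lem}\label{lem:stretch}
Assume (a) or (b). Let $s\geq1$ with $s+KL\leq n-W$, and give $S_s$ an arbitrary
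law. Then the law of $(O_{s+1},\dots,O_{s+KL})$ is at distance at least
$\varepsilon$ from the law of a pair of independent Parry chains started
anywhere.
\end{lem}

\begin{proof}
Let $f_j$ be the density of the law of $S_j$ with respect to $\omega_j$, and put
$v_j=\E_\omega[f_j(S_j)^2]$. We have $v_j\leq\max f_j\leq M$. For $i\leq j$,
\[
f_j(S_j)=\E_\omega[f_i(S_i)\mid S_j],\qquad\text{so}\qquad
\E_\omega\bigl[(f_i(S_i)-f_j(S_j))^2\bigr]=v_i-v_j.
\]
In particular, $v_j$ is nonincreasing. Divide the range into $K$ intervals of
length $L$. One of them, $[i,i+L]$, satisfies $v_i-v_{i+L}\leq M/K$.

The function $f_i$ takes at most $M$ values. Some $\tau\in[1/4,1/2]$ is
therefore at distance at least $1/(16M)$ from all of them. Put
$\Sigma_j=\{f_j>\tau\}$. The set $\Sigma_i$ is nonempty because $f_i$ has mean
one. For $i\leq j\leq i+L$, Chebyshev's inequality gives
\[
{\Pr}_\omega(I_j\neq I_i)\leq(16M)^2M/K\leq\varepsilon.
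\]
Thus Lemma~\ref{lem:invariant} applies. Let
$\overline\Phi=L^{-1}\sum_{j=i+1}^{i+L}\Phi(O_j)$. Replacing $I_j$ by $I_i$
changes $\E_\omega[I_j\Phi(O_j)]$ by at most $M\varepsilon$, so
\[
\bigl|\E_\omega[I_i\overline\Phi]\bigr|\geq M^{-q}-M\varepsilon\geq M^{-q}/2.
\]
Since $f_i(S_i)\geq I_i/4$, the chain with the given initial law satisfies
\[
\E|\overline\Phi|=\E_\omega\bigl[f_i(S_i)|\overline\Phi|\bigr]\geq M^{-q}/8.
\]

For a pair of independent Parry chains, $\Phi$ is an eigenfunction with
eigenvalue $(\mu/\lambda)^2<1$. In that case
$|\E[\Phi(O_j)\Phi(O_k)]|\leq(\mu/\lambda)^{2|j-k|}\max\Phi^2$. For large $D$
this gives $\E[\overline\Phi^2]\leq M^2/L$, and so
$\E|\overline\Phi|\leq M^{-q-1}$. The two means of $|\overline\Phi|$ differ by
at least $M^{-q-1}$. As $0\leq|\overline\Phi|\leq M$, the two laws are at
distance at least $M^{-q-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
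Take $c=1/(5(5q+14)\log q)$. For large $n$ we then have $W\leq n/2$ and
\[
KL\varepsilon^{-2}=M^{5q+14}\leq\sqrt n.
\]
Put $k=\lfloor n/2\rfloor$. The sequence $O_2,\dots,O_k$ contains
$r\geq n/(4KL)$ consecutive pieces of length $KL$. Given $O_1,\dots,O_s$, the
state $S_s$ has some conditional law, and the chain continues from it with its
usual transitions. Lemma~\ref{lem:stretch} therefore applies to each piece,
conditionally on everything observed before it. By \eqref{eq:affinity}, the law
of $(Y_j,X_{j+W})_{j\leq k}$ is at distance at least
\[
1-e^{-r\varepsilon^2/2}\geq1-e^{-\sqrt n/8}
\]
from that of any pair of independent Parry chains.

Now let $Y'\sim\pi$ be independent of $X$. The probability of a walk
$(Y'_1,\dots,Y'_k)$ is proportional to its number of continuations. By
\eqref{eq:PF}, this is proportional to $\psi(Y'_k)(1+O(\theta^{n/2}))$. Weights
exactly proportional to $\psi(Y'_k)$ define a Parry chain. Hence
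$(Y'_j,X_{j+W})_{j\leq k}$ is within $o(1)$ of a pair of independent Parry
chains. The theorem follows from \eqref{eq:joint}.
\end{proof}

\begin{rem*}
For $\eta\leq1/2$ the moves of Theorem~\ref{thm:exact} satisfy condition (b),
with $\ell+1$ in place of $\ell$. So neither part of Theorem~\ref{thm:lower}
survives a single change of direction. We leave open whether unperturbed
heat-bath moves need $\Omega(n\log n)$ updates in every order.
\end{rem*}

\section{$H$-colourings of the path using random updates}\label{sec:random}

With random updates, information travels at bounded speed. This fact also
underlies the lower bounds of~\cite{DGJ,HS}. We combine it with the correlation
between input and output used in Observation~\ref{obs:notexact}, which does not
require reversibility.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take any $\mu$ and $\psi'$ as in \eqref{eq:phi}, and put $\rho=|\mu|/\lambda$.
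Choose an integer $k$ with $e\ell^2/(2k)\leq\rho^{2\ell}$. Let
$t=\lfloor c\log n\rfloor$ and $W=2k\ell t$, where $c>0$ is small enough that
$\rho^W\geq n^{-1/5}$. Note that $\rho^W\to0$. Let $X\sim\pi$, and let $Y$ be
the state after $tn$ steps. We regard each move as a function of the colours it
inspects and of its own independent random seed.

Fix a site $j$. Start with the interval $I=\{j\}$ and go through the moves
backwards in time. Whenever the block of a move meets $I$, call the move an
\emph{ancestor} of $j$ and add its block and boundary to $I$. Every other move
avoids $j$ and commutes with all later ancestors. Thus $Y_j$ is obtained by
applying only the ancestors to $X$. Call $j$ \emph{good} if the final interval
lies strictly between $j-W$ and $j+W$.

An end of $I$ advances only when the block contains it. This has probability at
most $\ell^2/n$ at each step, and the advance is at most $\ell$. Therefore
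\begin{equation}\label{eq:bad}
\Pr(j\text{ is not good})
\leq2\binom{tn}{2kt}\Bigl(\frac{\ell^2}{n}\Bigr)^{2kt}
\leq2\Bigl(\frac{e\ell^2}{2k}\Bigr)^{2kt}\leq2\rho^{2W}.
\end{equation}

Let $J$ be a set of $\Theta(n/W)$ odd sites in $[n/3,n/2]$, spaced $4W$ apart,
and consider the statistic
\[
U=\frac1{|J|}\sum_{j\in J}\Phi(Y_j,X_{j+W}).
\]
By \eqref{eq:PF}, for $j\in J$ we have
\[
\E\varphi(X_j)=O(\theta^{n/4}),\qquad
\E\Phi(X_j,X_{j+W})=c_0\rho^W+O(\theta^{n/4}),
\]
where $c_0=Z^{-1}\sum_{u\in C_1}\psi'(u)^2>0$. Also by \eqref{eq:PF}, bounded
functions of $X$ on two intervals at distance $s$ have covariance $O(\theta^s)$.

By \eqref{eq:bad} and Markov's inequality, with probability $1-o(1)$ all but a
fraction $\rho^{3W/2}$ of $J$ is good. Condition on a sequence of moves with
this property. The ancestors of a good site $j$ preserve $\pi$ and do not change
site $j+W$. Hence $(Y_j,X_{j+W})$ has the same law as $(X_j,X_{j+W})$. This pair
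is a function of $X$ on $[j-W,j+W]$ and of the seeds of the ancestors of $j$.
Distinct good sites $j,j'\in J$ have no common ancestor, so their terms have
covariance $O(\theta^{|j-j'|/2})$. The good terms thus contribute variance
$O(1/|J|)=o(\rho^{2W})$ to $U$. The remaining terms contribute $O(\rho^{3W/2})$
in absolute value. It follows that $U/\rho^W\to c_0$ in probability.

If $Y$ is replaced by an independent $Y'\sim\pi$, then $U$ has mean
$O(\theta^{n/4})$ and variance $O(1/|J|)$. In that case $U/\rho^W\to0$ in
probability. By \eqref{eq:joint}, the worst-case distance from $\pi$ after $tn$
steps is $1-o(1)$, which completes the proof.
\end{proof}

\begin{thebibliography}{11}

\bibitem{AH}
Omer Angel and Alexander E. Holroyd.
\newblock Perfect shuffling by lazy swaps.
\newblock {\em Electronic Communications in Probability}, 23, 2018.

\bibitem{Bla}
David Blackwell.
\newblock Finite non-homogeneous chains.
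\newblock {\em Annals of Mathematics}, 46:594--599, 1945.

\bibitem{BR}
Antonio Blanca and Md Tahmidur Rafid.
\newblock Optimal mixing of the systematic scan dynamics via approximate
tensorization of entropy.
\newblock arXiv:2609.05750, 2026.

\bibitem{BZ}
Antonio Blanca and Xusheng Zhang.
\newblock Rapid mixing of global Markov chains via spectral independence: the
unbounded degree case.
\newblock arXiv:2307.00683, 2023.

\bibitem{DGJ}
Martin Dyer, Leslie Ann Goldberg, and Mark Jerrum.
\newblock Systematic scan for sampling colorings.
\newblock {\em Annals of Applied Probability}, 16(1):185--230, 2006.

\bibitem{HS}
Thomas P. Hayes and Alistair Sinclair.
\newblock A general lower bound for mixing of single-site dynamics on graphs.
\newblock {\em Annals of Applied Probability}, 17(3):931--952, 2007.

\bibitem{He}
Bryan He, Christopher De Sa, Ioannis Mitliagkas, and Christopher R\'e.
\newblock Scan order in Gibbs sampling: models in which it matters and bounds on
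how much.
\newblock arXiv:1606.03432, 2016.

\bibitem{KSW}
Jarkko Kari, Ville Salo, and Thomas Worsch.
\newblock Sequentializing cellular automata.
\newblock arXiv:1802.06668, 2018.

\bibitem{LM}
Douglas Lind and Brian Marcus.
\newblock {\em An Introduction to Symbolic Dynamics and Coding}.
\newblock Cambridge University Press, 1995.

\bibitem{Num}
Esa Nummelin.
\newblock A splitting technique for Harris recurrent Markov chains.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte
Gebiete}, 43:309--318, 1978.

\bibitem{Ped}
Kasper Pedersen.
\newblock On systematic scan for sampling $H$-colourings of the path.
\newblock arXiv:0706.3794, 2007.

\end{thebibliography}

\end{document}
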